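# The Price of Sensor Agility in Adaptive Search for Sparse Multi-Class Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive search is usually analyzed for a global adaptive (GA) sensor, which sets the effort at each of $N$ locations separately. Newstadt, Mu, Wei, How and Hero proposed a simpler mixture, GU/LA, in which a uniform sweep is followed by $K$ equal looks at single locations. This paper asks whether any other sensor of limited agility can do better. Agility is measured by a Vapnik–Chervonenkis dimension $d$, which covers zoom lenses, banks of beam patterns and GU/LA itself. For every scene size, target model and choice of importance weights, GU/LA with $O(d)$ looks is shown to match every policy of agility $d$, up to absolute constants in budget and cost. In large scenes, $R$ times the budget brings the cost factor arbitrarily close to $R/(R-1)$, and this constant is optimal. Both factors approach 1 if the sweep may vary over fixed sectors. The worst-case loss relative to a GA sensor is also determined. With $R$ times the budget and enough looks to cover the targets, it is of exact order $(N/K)^{1/(R-1)}(\ln(N/K))^{-R/(2(R-1))}$. No sensor of agility $K$ improves on this order.

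## I. Introduction

This paper concerns the choice of sensor for an adaptive search in which targets are rare and differ in importance. A search-and-rescue team, for example, might pair a wide-area camera with a few drones. It might instead use a zoom lens, or an array that reshapes its illumination after every measurement. None of these can give an arbitrary effort to every location. We ask which restriction is the best one to accept, and how much it costs.

Earlier work on Bayesian effort allocation [2]–[5] assumed that effort can be divided freely among locations. So does the literature on adaptive support recovery [6]–[8], which quantifies the advantage of fully adaptive over non-adaptive sensing. These results describe the two extremes of agility, but not the sensors in between.

Restricted sensors have mostly been studied one design at a time. Davenport et al. [9] proved that adaptivity gives little benefit when linear measurements must come from a Fourier or restricted-isometry ensemble. Ma et al. [10] analyzed search with averages over regions. The closest work is that of Newstadt et al. [1], whose model is used here. They introduced global adaptive (GA), global uniform (GU) and local adaptive (LA) sensors, and found in simulation that a GU/LA mixture performs much like a GA sensor. Their analytical bounds concern the uniform and oracle policies and do not depend on agility. To our knowledge, it has not been asked whether GU/LA is optimal among restricted sensors.

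We give agility a numerical value and prove lower bounds that hold for all sensors of a given agility, with any number of stages. The bounds show that such a sensor must treat almost every location as if that location's own data had been ignored. The few exceptions can be served by local looks. This yields GU/LA policies that match any sensor of comparable agility on each individual target model. The same bounds determine the worst-case loss relative to a GA sensor up to a constant factor.

Section II gives the model and defines agility. Section III derives lower bounds, and Section IV constructs policies that attain them. Section V makes the comparison with the GA sensor, and Section VI concludes.

## II. Model

### A. Targets, observations and objective function

As in [1], the scene has $N$ independent locations. Location $i$ has a class $C_i$ in a finite set, with $\Pr(C_i=c)=p_c$. Class 1 means that no target is present, and $\bar p=1-p_1$. The amplitude $X_i$ is zero in class 1 and $\mathcal N(\mu_c,1/\rho_c)$ in class $c>1$. Class $c$ has importance $h(c)\ge0$, with $h(1)=0$ and $\mathbb E h(C_i)>0$. These parameters form the *target model*. The prior precisions $\rho_c$ need not be equal.

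Effort $\lambda$ at location $i$ yields $X_i$ plus independent Gaussian noise of variance $1/\lambda$. A policy $\pi$ allocates effort in finitely many stages, using past data and an independent random seed. Let $\tau_i$ be the total effort at location $i$. The policy has budget $\Lambda$ if $\sum_i\tau_i\le\Lambda$ always. By [1, Prop. 1], the importance-weighted squared error of the class-conditional estimates is

$$J(\pi)=\mathbb E\sum_{i=1}^N\ell(C_i,\tau_i),\qquad \ell(c,t)=\frac{h(c)}{\rho_c+t},\quad \ell(1,t)=0. \tag{1}$$

Equivalently, the policy reads successive increments of the paths $Y_i(t)=X_it+B_i(t)$, where the $B_i$ are independent standard Brownian motions. A policy that sees a path on a grid can fill it in with Brownian bridges, whose law does not depend on $X_i$. We may therefore treat each path as observed up to its current effort.

Whether $\tau_i\le t$ is determined by the seed, the paths $Y_j$ for $j\ne i$, and $Y_i$ on $[0,t]$. Indeed, one can run the policy until it first asks for more than $t$ at location $i$. Put $Z_i(t)=\mathbb E[\ell(C_i,t)\mid Y_i(t)]$. Independence of the locations and sufficiency of $Y_i(t)$ give

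$$\mathbb E[\ell(C_i,t)\mathbf 1_A]=\mathbb E[Z_i(t)\mathbf 1_A] \tag{2}$$

for every event $A$ determined by those same quantities.

### B. Sensor types and agility

A *GU/LA policy* with parameters $(t,K,\delta)$ first sweeps the scene with effort $t$ per location. It then takes at most $K$ looks, each of effort $\delta$, at adaptively chosen locations. Its budget is $Nt+K\delta$. In [1], $K$ is the number of local sensors times the number of local stages. A *sectored policy* is the same, except that the scene is divided in advance into sectors, each with its own fixed sweep effort.

The VC dimension of a family of sets is the largest size of a set whose every subset is its intersection with some member of the family.

**Definition.** Let $\mathcal P$ be the set of effort profiles $(\tau_1,\dots,\tau_N)$ that a policy can produce. The *agility* of the policy is the maximum over $t\ge0$ of the VC dimension of
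$$\mathcal F_t=\big\{\{i:v_i>t\}:v\in\mathcal P\big\}.$$

In learning theory this quantity is called the V-dimension of $\mathcal P$ [11]. Table I bounds it for all policies that a given sensor can execute.

**Table I. Agility of several sensors**

| Sensor | Allocation | Agility |
|---|---|---|
| GU | fixed uniform effort | $0$ |
| LA, GU/LA or sectored | fixed sweep and $K$ looks | $\le K$ |
| Zoom, on a linear scene | $K$ intervals, any lengths and dwell times | $\le 2K$ |
| Pattern bank | $M$ fixed patterns, any dwell times and number of stages | $\le M$ |
| GA | arbitrary | $N$ |

In the second row, each member of $\mathcal F_t$ is a fixed set together with at most $K$ further points. In the third, it is a union of at most $K$ intervals. For the fourth, any $M+1$ locations support a vector $a\ne0$ orthogonal to all the patterns, and we may assume $\sum a_i\ge0$. Every profile then satisfies $\sum a_i(v_i-t)\le0$, so none exceeds $t$ at exactly those of the $M+1$ locations where $a_i>0$.

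### C. Large scenes

Fix the target model and the budget per location $b=\Lambda/N$, and let $N\to\infty$. Define

- $j^{ga}(b)$ as the lower limit of $\inf_\pi J(\pi)/N$ over all policies;
- $j^{ag}(b,\kappa)$ as the lower limit over policies of agility at most $\kappa N$;
- $j^{sec}_m(b,\kappa)$ as the upper limit over policies with at most $m$ sectors and $K\le\kappa N$ looks;
- $j^{gula}(b,\kappa)=j^{sec}_1(b,\kappa)$.

By Table I, $j^{ga}\le j^{ag}\le j^{sec}_m\le j^{gula}$.

In a large scene it suffices to meet the constraints on average, as in the relaxation of [5]. A *single-location rule* draws its sweep effort from a fixed distribution on at most $m$ values, with mean $\bar t$. It then takes a random number $L$ of looks of effort $\delta$, using only its own data and independent randomness.

**Lemma 1.** If $\mathbb EL\le\kappa$ and $\bar t+\kappa\delta\le b$, then $j^{sec}_m(b,\kappa)$ is at most the expected loss $\ell$ of the rule.

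*Proof:* Make the sector sizes proportional to the probabilities of the sweep values, rounding down and putting leftover locations in the sector of least effort. Run the looks of the rule at a fraction $1-\eta$ of each sector, stopping if $\lfloor\kappa N\rfloor$ looks have been used. By the law of large numbers, the probability of stopping tends to zero. Since $\ell$ is bounded, the excess cost per location is $O(\eta)+o(1)$. Let $\eta\to0$. ∎

## III. Performance Bounds

This section gives two bounds for sensors of limited agility and one for unrestricted sensors. The first two rest on a standard sampling inequality.

**Lemma 2.** There is an absolute constant $A_0$ with the following property. If a family $\mathcal F$ of subsets of $\{1,\dots,N\}$ has VC dimension at most $d$, and $G$ is a uniformly random $k$-subset, then
$$\mathbb E\max_{F\in\mathcal F}\Big(|F\cap G|-\frac{k|F|}{N}\Big)\le A_0\sqrt{dk}.$$

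*Proof:* See Appendix A.

### A. Limited agility in a finite scene

Sort the values $Z_i(t)$ as $Z_{(1)}\ge\dots\ge Z_{(N)}$ and define the *residual*

$$W_n(t)=\mathbb E\sum_{k>n}Z_{(k)}.$$

This is the cost left outside the $n$ highest-ranked locations after a uniform sweep. If all $\rho_c$ equal $\rho$, then $(\rho+t)W_n(t)$ is the expected importance missed by the best $n$ payloads, in the sense of [1, Sec. V].

**Proposition 1.** Let $\pi$ have budget $\Lambda$ and agility $d$. For $t>0$ and $1\le n\le N$,

$$J(\pi)\ge\beta\,W_n(t),\qquad \beta=1-\frac{\Lambda}{Nt}-A_0\sqrt{\frac dn}. \tag{3}$$

If $\pi$ never gives effort above $t$ to more than $n$ locations, then $J(\pi)\ge W_n(t)$.

*Proof:* See Appendix A.

### B. Limited agility at a typical location

Given a policy with budget $Nb$, choose $I$ uniformly from $\{1,\dots,N\}$ and put $(C,X,Y,\tau)=(C_I,X_I,Y_I,\tau_I)$. Then $\mathbb E\tau\le b$ and $\mathbb E\ell(C,\tau)=J(\pi)/N$.

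Let $g_t(Y)=\Pr(\tau>t\mid Y)$, taken right-continuous in $t$. By Section II-A, $g_t$ depends only on the path up to $t$, and $\tau$ is independent of $(C,X)$ given $Y$. The joint law is therefore unchanged if $\tau$ is generated from one independent uniform variable $V$ on $[0,1]$ by

$$\tau\le t\iff g_t(Y)\le V. \tag{4}$$

This is the usual representation of a randomized stopping time [14]. In it, $\tau$ is nonincreasing in $V$.

**Proposition 2.** Let $\pi$ have agility at most $\kappa N$, where $\kappa N\ge1$, and let $A_1=(A_0+1)^2$. For all $t\ge0$ and $\varepsilon>0$,

$$\Pr\big(g_t(Y)>\Pr(\tau>t)+\varepsilon\big)\le A_1\kappa/\varepsilon^2. \tag{5}$$

*Proof:* See Appendix A.

Thus a location's own data can appreciably raise its chance of further effort only with probability $O(\kappa)$, however many stages are used.

### C. Full agility

Write $\mathbb E_x$ for expectation given $X=x$, and put $b_0=\mathbb E_0\tau$. The next bound is a variant of the change-of-measure argument used in [8].

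**Proposition 3.** For every policy, every $x$ and every $\rho>0$,
$$\mathbb E_x\frac1{\rho+\tau}\ge\frac{e^{-x^2b_0/2}}{\rho+b_0}.$$

*Proof:* Since $\tau$ is a bounded stopping time, the left side equals $\mathbb E_0\exp\{xY(\tau)-x^2\tau/2-\ln(\rho+\tau)\}$, and $\mathbb E_0Y(\tau)=0$. Apply Jensen's inequality to the exponential and then to the logarithm. ∎

## IV. Search Policies

### A. GU/LA policy for a finite scene

Algorithm 1 imitates a given policy $\pi$ on a short list of locations. Whenever $\pi$ asks for data that the local sensors will not collect, the algorithm draws them from the posterior.

> **Algorithm 1.** Inputs: a policy $\pi$ with budget $\Lambda$, an effort $t$, and a list size $n$.
>
> 1. Sweep the scene with effort $t$ per location.
> 2. Let $S$ contain the $n$ locations with the largest $Z_i(t)$, breaking ties at random.
> 3. For each $i\notin S$, draw a fictitious class and amplitude from the posterior. Use them to simulate the path beyond $t$.
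> 4. Run $\pi$ from its first stage on these paths. When it needs an unobserved part of a path at $i\in S$, take looks of effort $\Lambda/n$ at $i$ until that part is covered.

**Theorem 4.** For $t>0$ and $1\le n\le N$, Algorithm 1 is a GU/LA policy $\pi'$ with parameters $(t,2n,\Lambda/n)$, and

$$J(\pi')\le J(\pi)+W_n(t). \tag{6}$$

If $\pi$ has agility $d$ and $\beta>0$ in (3), then also

$$J(\pi')\le J(\pi)/\beta. \tag{7}$$

*Proof:* See Appendix B.

For $d\ge1$, take $t=4\Lambda/N$ and $n=\min\{N,\lceil16A_0^2d\rceil\}$. Then GU/LA with $O(d)$ looks and budget $6\Lambda$ has at most twice the cost of any given policy with agility $d$ and budget $\Lambda$. No assumption is made on sparsity, SNR, importance weights or the number of classes. The looks can be issued in as many batches as $\pi$ has stages.

The same choice identifies what limited agility costs. Let $J^*$ be the optimal GA cost at budget $\Lambda$. By (3), every policy with agility $d$ and budget $\Lambda$ costs at least $(J^*+W_n(t))/3$. By (6), the optimal GU/LA cost with $2n$ looks and budget $6\Lambda$ is at most $J^*+W_n(t)$. Up to these constants, the penalty is the residual, which can be evaluated from a uniform sweep alone.

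### B. GU/LA and sectored policies for large scenes

In large scenes the trade-off between budget and cost can be found exactly.

**Theorem 5.** The following hold for every $b>0$ and $R>1$.

(a) For every target model, $\kappa>0$ and $0<\varepsilon<(R-1)/(2R)$,
$$j^{gula}\Big(Rb,\ \frac{A_1R\,\kappa}{(R-1)\varepsilon^3}\Big)\le\frac{j^{ag}(b,\kappa)}{1-1/R-2\varepsilon}.$$

(b) For every target model, $\kappa>0$ and integer $m\ge5$,
$$j^{sec}_m\Big(\frac{m}{m-4}\,b,\ 2A_1m^4\kappa\Big)\le\frac m{m-3}\,j^{ag}(b,\kappa).$$

(c) For every $A>0$, the supremum of $j^{gula}(Rb,A\kappa)/j^{ag}(b,\kappa)$ over target models and $\kappa$ is at least $R/(R-1)$. For $A\le1/4$ it is infinite.

*Proof:* See Appendices C and D.

By (c), neither the limiting factor $R/(R-1)$ nor the linear number of looks in (a) can be improved. By (b), that factor is caused only by the uniformity of the sweep. A sweep planned before any data arrive, followed by $O_m(d)$ looks, matches any sensor of agility $d$ to within $1+O(1/m)$ in both budget and cost.

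## V. Comparison with the Global Adaptive Sensor

We now compare a restricted sensor with budget $Rb$ to a GA sensor with budget $b$. Let $\gamma=(R-1)/(2R)$ and consider target models with $\bar p\le\gamma\kappa$. This condition says that there are at least $1/\gamma$ looks per expected target. Over these models and all $b>0$, define the worst-case losses

$$\Gamma^{gula}(R,\kappa)=\sup\frac{j^{gula}(Rb,\kappa)}{j^{ga}(b)},\qquad \Gamma^{ag}(R,\kappa)=\sup\frac{j^{ag}(Rb,\kappa)}{j^{ga}(b)}.$$

Let $\Phi$ be the standard normal distribution function, and put

$$\theta_r=\Phi^{-1}(1-r),\qquad \Psi_R(\theta)=\sup_{\xi\ge0}\Phi(\theta-\xi\sqrt R)\,e^{\xi^2/2}.$$

**Theorem 6.** For $R>1$ and $0<\kappa\le1/2$, with $R'=R-(R-1)\kappa$,

$$\Psi_R(\theta_\kappa)\le\Gamma^{gula}(R,\kappa)\le1+\Psi_{R'}(\theta_{\gamma\kappa/2}). \tag{8}$$

As $\kappa\to0$, up to factors depending only on $R$,

$$\Gamma^{ag}(R,\kappa)\asymp\Gamma^{gula}(R,\kappa)\asymp\kappa^{-\frac1{R-1}}\Big(\ln\frac1\kappa\Big)^{-\frac{R}{2(R-1)}}. \tag{9}$$

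*Proof:* See Appendix E.

For small $\kappa$, each doubling of the number of looks lowers the worst-case loss by about $3/(R-1)$ dB. Appendix E also shows that, for $\theta\ge0$,

$$\tfrac12e^{\theta^2/(2R)}\le\Psi_R(\theta)\le e^{\theta^2/(2(R-1))}. \tag{10}$$

The loss of GU/LA therefore stays bounded as $\kappa\to0$ exactly when $R=\Omega(\ln(1/\kappa))$. At equal budgets it is unbounded for every $\kappa<1/2$, even in arbitrarily sparse scenes. This is because the lower-bound construction also applies at $R=1$, and $\Psi_1(\theta)=\infty$ for $\theta>0$.

As an example, take $R=2$ and one look per $10^4$ locations. Setting $\xi=\sqrt2\,\theta_\kappa$ in (8) gives a worst-case loss of at least $\kappa e^{\theta_\kappa^2}>100$, or 20 dB. This does not conflict with the simulations in [1], whose default GU/LA setting has 50 sensors, 30 stages and 2500 locations.

## VI. Conclusion

The GU/LA mixture is optimal, up to constants, among all sensors of comparable agility, and this holds for every target model. The penalty for limited agility is the cost that a uniform sweep leaves outside a short list. In large scenes, extra budget and extra looks trade against each other according to (9), and no other sensor design changes the order of the loss.

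These results concern the best policy for each sensor and do not bound the particular myopic rule of [1]. They also use identical priors across locations. Guarantees for the myopic rule, location-dependent priors and travel costs for the local sensors are left open.

## Appendix A: Proofs of Lemma 2 and Propositions 1 and 2

*Lemma 2.* If $d=0$, the family has one member and the expectation is zero. For $d\ge1$ we use [12, Thm. 8.3.23]: for a class of VC dimension $d$ and $k$ independent samples, the expected maximal difference between empirical and true probabilities is at most $A_0\sqrt{d/k}$.

Draw $k$ locations uniformly with replacement, and let $m_i$ count the draws of $i$. The quoted theorem gives
$$\mathbb E\max_F\Big(\sum_{i\in F}m_i-\frac{k|F|}N\Big)\le A_0\sqrt{dk}.$$
Complete the set of distinct draws uniformly at random to a $k$-set $G$. By symmetry, $G$ is uniform and $\mathbb E[m_i\mid G]=\mathbf 1\{i\in G\}$. Jensen's inequality finishes the proof. This last step is Hoeffding's comparison of the two sampling schemes [13]. ∎

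*Proposition 1.* Write $Z_i=Z_i(t)$, and break ties by independent uniform labels included in the seed. Let $G_k$ be the set of the $k$ highest-ranked locations, and let $\Delta_k=Z_{(k)}-Z_{(k+1)}$, with $Z_{(N+1)}=0$. For every set $D$,

$$\sum_{i\notin D}Z_i=\sum_k\Delta_k\,|G_k\setminus D|. \tag{11}$$

Let $F=\{i:\tau_i>t\}$. Monotonicity of $\ell$, together with (2) and (11), gives

$$\mathbb E\sum_{i\notin F}\ell(C_i,\tau_i)\ge\mathbb E\sum_{i\notin F}Z_i=\mathbb E\sum_k\Delta_k|G_k\setminus F|. \tag{12}$$

If $|F|\le n$ always, the middle term is at least $W_n(t)$. This proves the second claim.

The $Z_i$ are independent and identically distributed. Given the sorted values, each $G_k$ is therefore a uniform $k$-set. The set $F$ may depend on $G_k$, but it belongs to $\mathcal F_t$ and has at most $\Lambda/t$ elements. Lemma 2 thus gives

$$\mathbb E\big[\,|G_k\setminus F|\ \big|\ Z_{(1)},\dots,Z_{(N)}\big]\ge\beta k\qquad(k\ge n). \tag{13}$$

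Since $W_n(t)=\mathbb E\sum_{k>n}\Delta_k(k-n)$, inequality (3) follows from (12) and (13) when $\beta>0$. Otherwise it is trivial. ∎

*Proposition 2.* Let $E$ be the set of paths in (5), and let $r=\Pr(Y\in E)$. Put $G=\{i:Y_i\in E\}$ and $F=\{i:\tau_i>t\}$. Then $|G|$ is binomial with parameters $(N,r)$, and $G$ is uniform given its size. By the definition of $E$ and Lemma 2,

$$\begin{aligned}N\varepsilon r&\le\mathbb E\big[|F\cap G|-r|F|\big]\\&\le\mathbb E\Big[|F\cap G|-\frac{|G||F|}N\Big]+\mathbb E\big||G|-rN\big|\\&\le A_0N\sqrt{\kappa r}+\sqrt{rN}\ \le\ (A_0+1)N\sqrt{\kappa r}.\end{aligned}$$

Rearranging gives (5). ∎

## Appendix B: Proof of Theorem 4

Let $\tilde\tau$ be the profile produced by the run of $\pi$ in Step 4. It satisfies $\sum_i\tilde\tau_i\le\Lambda$. The number of looks is therefore $\sum_{i\in S}\lceil n(\tilde\tau_i-t)^+/\Lambda\rceil\le2n$.

Let $\tilde C_i$ be the true class for $i\in S$ and the fictitious class otherwise. Condition on the sweep values and the tie-breaking labels, which fixes $S$. The classes $\tilde C_i$ and the paths supplied to $\pi$ are then independent across locations, with the same conditional laws as the true classes and paths. Hence $(S,\tilde C,\tilde\tau)$ has the law of $(S,C,\tau)$, where $\tau$ is the profile of $\pi$ on the true scene.

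The real effort is at least $\max(\tilde\tau_i,t)$ on $S$ and equals $t$ elsewhere. By (1) and (2),

$$J(\pi')\le\mathbb E\sum_{i\in S}\ell(C_i,\max(\tau_i,t))+\mathbb E\sum_{i\notin S}Z_i,$$

which proves (6). With $F=\{i:\tau_i>t\}$, another use of (2) and (11) shows that the right side equals

$$\mathbb E\sum_{i\in S\cap F}\ell(C_i,\tau_i)+\mathbb E\sum_k\Delta_k\,|G_k\setminus(S\cap F)|.$$

For $k\le n$ we have $G_k\subseteq S$, so $G_k\setminus(S\cap F)=G_k\setminus F$. For $k>n$, bound the cardinality by $k$ and apply (13). Since $\beta\le1$, the second expectation is at most $\beta^{-1}\mathbb E\sum_k\Delta_k|G_k\setminus F|$. By (12), this is at most $\beta^{-1}\mathbb E\sum_{i\notin F}\ell(C_i,\tau_i)$. Adding the first expectation gives (7). ∎

## Appendix C: Proof of Theorem 5(a) and (b)

Take any $N\ge1/\kappa$ and any policy with budget $Nb$ and agility at most $\kappa N$. Represent its typical location by (4). By Lemma 1, it suffices to construct single-location rules that meet the stated constraints and inflate $\mathbb E\ell(C,\tau)$ by at most the stated factors.

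For (b), set $\varepsilon=1/m$. In both parts, put $q=A_1\kappa/\varepsilon^2$.

*The case $q>\varepsilon$.* Omit the sweep and take $L=\lceil\tau/\delta\rceil$ looks. The loss does not increase, and $\mathbb EL\le1+b/\delta$. Apply Lemma 1 with this bound on the looks, so that the budget is $b+\delta$.

For (a), $\delta=(R-1)b$ gives budget $Rb$ and at most $R/(R-1)\le qR/(\varepsilon(R-1))$ looks per location. For (b), $\delta=\varepsilon b$ gives budget $(1+\varepsilon)b$ and at most $2/\varepsilon\le2q/\varepsilon^2$ looks per location. Both are within the stated limits.

*The case $q\le\varepsilon$.* Define
$$Q(u)=\inf\{t\ge0:\Pr(\tau>t)\le u\},\qquad w=\int_0^\varepsilon Q(u)\,du.$$
We may assume $w>0$, since otherwise $\tau=0$. The function $Q$ is nonincreasing and $\int_0^1Q=\mathbb E\tau$. Therefore

$$\int_\varepsilon^1Q\le b-w,\qquad \mathbb E[\tau\mathbf 1_D]\le w\ \text{ whenever }\Pr(D)\le\varepsilon. \tag{14}$$

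For $v\in(\varepsilon,1)$, put $t_v=Q(v-\varepsilon)$ and $E_v=\{g_{t_v}(Y)>v\}$. Proposition 2 and (4) give

$$\Pr(E_v)\le q,\qquad\text{and}\qquad \tau\le t_v\ \text{ on }\{V\ge v\}\setminus E_v. \tag{15}$$

Each rule below draws $V$, sweeps with some effort $t$, and takes $L=\lceil(\tau-t)^+/\delta\rceil$ looks. By (4), it can tell after the sweep and after each look whether to stop. Its total effort is at least $\tau$.

*Part (a).* Let $v=1/R+2\varepsilon$. Draw $V$ uniformly from $[v,1]$ and sweep with effort $t_v$. This conditions the original law on an event of probability $1-v$, so the expected loss is at most $\mathbb E\ell(C,\tau)/(1-v)$.

By (14), $(v-2\varepsilon)t_v\le b-w$, that is, $t_v\le R(b-w)$. Since $\tau$ is nonincreasing in $V$ and $E_v$ depends only on $Y$,
$$\mathbb E[\tau\mathbf 1_{E_v}\mid V\ge v]\le\mathbb E[\tau\mathbf 1_{E_v}]\le w.$$
By (15), the rule therefore has $\mathbb EL\le q+w/\delta$. With $\delta=(R-1)w/q$, this bound equals $qR/(R-1)$, and its product with $\delta$ equals $Rw$. The total budget is at most $R(b-w)+Rw=Rb$.

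*Part (b).* Draw $V$ uniformly from $[3\varepsilon,1]$. When $V\in[k\varepsilon,(k+1)\varepsilon)$, sweep with effort $t_{k\varepsilon}$. The expected loss is at most $\mathbb E\ell(C,\tau)/(1-3\varepsilon)$. By (14), the mean sweep effort is
$$\frac{\varepsilon}{1-3\varepsilon}\sum_{k=3}^{m-1}Q((k-1)\varepsilon)\le\frac{b-w}{1-3\varepsilon}.$$

Let $D$ be the event that $V\ge3\varepsilon$ and $\tau$ exceeds the sweep effort. By (15), $\Pr(D\mid V\ge3\varepsilon)\le q$. By (14), $\mathbb E[\tau\mathbf 1_D\mid V\ge3\varepsilon]\le w'$, where $w'=w/(1-3\varepsilon)$.

With $\delta=\varepsilon w'/q$, the rule has $\mathbb EL\le q(1+1/\varepsilon)$, and the budget for looks is $(1+\varepsilon)w'$. The total budget is at most $(1+\varepsilon)b/(1-3\varepsilon)\le b/(1-4\varepsilon)$. ∎

## Appendix D: Proof of Theorem 5(c)

The examples here and in Appendix E have one target class, with probability $p\le1/2$, importance 1 and amplitude $\mathcal N(\mu,1/\rho)$, where $\mu>0$. Write $\mathbb E_+$ and $\Pr_+$ for conditioning on the presence of a target.

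Let $f$ be any test with values in $[0,1]$, based on the path up to $t$, with $\mathbb E_0f\le r<1$. Then

$$\mathbb E_+[1-f]\ge\Phi(\theta_r-\mu\sqrt t)-t/\rho. \tag{16}$$

This is immediate for $t=0$. For $t>0$, the sufficient statistic $Y(t)/\sqrt t$ is $\mathcal N(0,1)$ without a target and $\mathcal N(\mu\sqrt t,1+t/\rho)$ with one. By Pinsker's inequality, the latter law is within $t/\rho$ of $\mathcal N(\mu\sqrt t,1)$ in total variation. The Neyman–Pearson lemma then gives (16).

By Proposition 1, a GU/LA policy with budget $RNb$ and at most $K=\lfloor\kappa N\rfloor$ looks costs at least $W_K(Rb)$. Apply (16) to $f(y)=\Pr(1\in G_K\mid Y_1(Rb)=y)$, which has $\mathbb E_0f\le\kappa/(1-p)$. For $\kappa<1-p$ this yields

$$j^{gula}(Rb,\kappa)\ge\frac p{\rho+Rb}\Big[\Phi\big(\theta_{\kappa/(1-p)}-\mu\sqrt{Rb}\big)-\frac{Rb}\rho\Big]. \tag{17}$$

Fix $R<R_0<R_1<R_2$. Let $\kappa\to0$ with
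$$p=\kappa/2,\qquad\rho=\kappa^{-1/2},\qquad\mu=\theta_{\kappa/2}/\sqrt{R_0b}.$$
Since $\theta_{2A\kappa}/\theta_{\kappa/2}\to1$, inequality (17) gives $j^{gula}(Rb,A\kappa)\ge(1-o(1))p/\rho$.

Now consider a two-sector rule. With probability $1/R_2$ it sweeps with effort $t=R_1b$, and otherwise it spends nothing. After a sweep it takes one look if $Y(t)>\theta_{\kappa/2}\sqrt t$, with $\delta=(1-R_1/R_2)b/\kappa$. Then $\mathbb EL\le\kappa$ and the budget is $b$. A swept target receives its look with probability tending to 1, and $\delta/\rho\to\infty$. Lemma 1 gives $j^{ag}(b,\kappa)\le(1-1/R_2+o(1))p/\rho$. Letting $R_2\downarrow R$ proves the first claim.

For the second claim, take $p=\kappa/2$ and $\rho=1$. Sweep everywhere with effort $b/2$, use the same threshold test, and take one look of effort $b/(2\kappa)$. For $\mu$ large enough, this shows that $j^{ag}(b,\kappa)\le3p\kappa/b$.

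On the other hand, $Z_i(Rb)\le1/(1+Rb)$, so $W_K(Rb)\ge(Np-K)/(1+Rb)$. Hence $j^{gula}(Rb,\kappa/4)\ge p/(2(1+Rb))$. The ratio diverges as $\kappa\to0$. ∎

## Appendix E: Proof of Theorem 6

We use the standard normal tail estimates

$$\Phi(-u)\le\tfrac12e^{-u^2/2},\qquad\Phi(-u)\asymp\frac{e^{-u^2/2}}{1+u},\qquad u\le-\frac{d}{du}\ln\Phi(-u)\le u+1\qquad(u\ge0). \tag{18}$$

*Step 1: the upper bound in (8).* Take any policy with budget $Nb$ and pass to its typical location. Let $b_1=\mathbb E[\tau\mathbf 1\{C>1\}]$, so that $p_1b_0+b_1\le b$. If $b_0=0$, then $\tau=0$ and there is nothing to prove. Otherwise put
$$w=\gamma\kappa\,p_1b_0+b_1,\qquad t=R(b-w),\qquad\delta=Rw/\kappa,\qquad\theta=\theta_{\gamma\kappa/2}.$$

Sweep with effort $t$ and flag the location if $|Y(t)|>\theta\sqrt t$. At a flagged location, run the rule (4) afresh on the subsequent increments of the path, using $L=\lceil\tau/\delta\rceil$ looks. Given $X$, this run is independent of the flag.

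An empty location is flagged with probability $\gamma\kappa$. Therefore
$$\mathbb EL\le\gamma\kappa+\bar p+w/\delta\le2\gamma\kappa+\kappa/R=\kappa,\qquad t+\kappa\delta=Rb.$$
Also $t\ge R(1-\gamma\kappa)p_1b_0\ge R(1-2\gamma\kappa)b_0=R'b_0$, and $R'>1$.

Given $C=c>1$ and $X=x$, the expected loss of the new rule is at most
$$\mathbb E_x\frac{h(c)}{\rho_c+\tau}+\frac{h(c)\,\Phi(\theta-|x|\sqrt{R'b_0})}{\rho_c+b_0}\le\big(1+\Psi_{R'}(\theta)\big)\,\mathbb E_x\frac{h(c)}{\rho_c+\tau},$$
by Proposition 3. Average over $(C,X)$ and apply Lemma 1.

*Step 2: the lower bound in (8).* Use the model of Appendix D with $\mu$ fixed, $p=\rho^{-3}$ and $\rho\to\infty$. The condition $\bar p\le\gamma\kappa$ holds for large $\rho$. We claim that

$$\limsup_{\rho\to\infty}\ \frac\rho p\,j^{ga}(b)\le e^{-\mu^2b/2}. \tag{19}$$

The rule that attains this is Wald's one-sided sequential test. Fix $0<z<\mu^2b/2$. Take looks of effort $\delta$ until either $\mu Y(t)-\mu^2t/2\le-z$ or $t\ge\rho^2$.

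At an empty location, the continuous hitting time of $-z$ has mean $2z/\mu^2<b$. The hitting times on dyadic grids are integrable and decrease to it almost surely. We may therefore fix $\delta$, independently of $\rho$, so that the mean effort at an empty location is below $b$. Targets add at most $p(\rho^2+\delta)\to0$ to the mean effort.

At amplitude $x$, the continuous path ever reaches $-z$ with probability $\min\{1,e^{-z(2x/\mu-1)}\}$. As $\rho\to\infty$, the average of this probability over the target's amplitude tends to $e^{-z}$. The expected loss is thus at most $p\,[(e^{-z}+o(1))/\rho+1/\rho^2]$. Applying Lemma 1 with no sweep, and letting $z\uparrow\mu^2b/2$, gives (19).

Divide (17) by (19) and take the supremum over $\xi=\mu\sqrt b$. This proves the lower bound in (8).

*Step 3: the size of $\Psi_R$.* Let $\theta\ge0$. Substitute $u=\xi\sqrt R-\theta$ and put $u_*=\theta/(R-1)$. Then
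$$\frac{\xi^2-u^2}2=\frac{\theta^2}{2(R-1)}-\frac{R-1}{2R}(u-u_*)^2.$$
For $u<0$, the function being maximized is at most $e^{\theta^2/(2R)}$, which is twice its value at $u=0$. Together with (18), this proves (10). Using also $1+u_*\le(1+u)(1+|u-u_*|)$ for $u\ge0$, we obtain

$$\Psi_R(\theta)\asymp\Phi(-u_*)\,e^{(\theta+u_*)^2/(2R)}\asymp\frac{e^{\theta^2/(2(R-1))}}{1+\theta}. \tag{20}$$

The constants are uniform for $R$ in compact subsets of $(1,\infty)$.

Both thresholds in (8) satisfy $\theta\asymp\sqrt{\ln(1/\kappa)}$ and $e^{\theta^2/2}\asymp1/(\kappa\theta)$ as $\kappa\to0$. Replacing $R'$ by $R$ changes the exponent in (20) by $O(\kappa\theta^2)=O(1)$. This proves (9) for $\Gamma^{gula}$.

*Step 4: arbitrary sensors.* Since $\Gamma^{ag}\le\Gamma^{gula}$, it remains to bound $\Gamma^{ag}$ from below. Let $\kappa$ be small and $\theta=\theta_\kappa$. Use the model of Step 2 with $\mu\sqrt{Rb}=\theta+u_*$. Below, $c_R$ denotes positive constants depending only on $R$.

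Consider the typical location of any policy with budget $RNb$ and agility at most $\kappa N$, where $\kappa N\ge1$. For integers $0\le k\le\theta^2+1$, put
$$t_k=Rb\Big(1+\frac{1-k}{\theta^2}\Big),\qquad a_k=\Pr(\tau\le t_k).$$
Pointwise, $t_0-\tau\le(Rb/\theta^2)\sum_k\mathbf 1\{\tau\le t_k\}$. Since $\mathbb E\tau\le Rb$, it follows that $\sum_ka_k\ge1$. Hence some $k$ has $a_k\ge1/(2(k+1)^2)$.

For this $k$, let $E=\{g_{t_k}(Y)>1-a_k/2\}$. By Proposition 2 and $p\le1/2$, the probability of $E$ at an empty location is at most
$$r_k=32A_1\kappa(k+1)^4.$$
Off $E$, the conditional probability of $\tau\le t_k$ is at least $a_k/2$. By (16),

$$\mathbb E\ell(C,\tau)\ge\frac{p\,\Pr_+(\tau\le t_k)}{\rho+t_k}\ge\frac p{\rho+t_k}\cdot\frac{\Phi(\theta_{r_k}-\mu\sqrt{t_k})-t_k/\rho}{4(k+1)^2}. \tag{21}$$

For small $\kappa$, we have $\theta_{r_k}\ge\theta/2$ for all $k$ in the range. The last estimate in (18) then gives $\theta-\theta_{r_k}\le2\ln(r_k/\kappa)/\theta$. Combining this with $\sqrt{1+y}\le1+y/2$ yields
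$$\theta_{r_k}-\mu\sqrt{t_k}\ge-u_*+\frac{x_k}\theta,\qquad x_k=\frac{R(k-1)}{2(R-1)}-2\ln\big(32A_1(k+1)^4\big).$$

The sequence $x_k$ does not depend on $\kappa$ and is bounded below. So (18) gives $\Phi(-u_*+x_k/\theta)\ge c_R\Phi(-u_*)$ for every $k$. For $k$ beyond a constant depending on $R$, we have $x_k\ge k/4$, and (18) gives
$$\frac{\Phi(-u_*+x_k/\theta)}{\Phi(-u_*)}\ge\exp\Big(\frac{u_*}2\min\Big\{\frac k{4\theta},\frac{u_*}2\Big\}\Big)\ge e^{c_Rk},$$
where the last inequality uses $k\le2\theta^2$. This exponential absorbs the factor $(k+1)^2$ in (21). Whichever $k$ occurs, we conclude that
$$\liminf_{\rho\to\infty}\ \frac\rho p\,j^{ag}(Rb,\kappa)\ge c_R\Phi(-u_*).$$

Finally, divide by (19), in which $\mu^2b=(\theta+u_*)^2/R$. By (20), $\Gamma^{ag}(R,\kappa)\ge c_R\Psi_R(\theta_\kappa)$. This completes the proof of (9). ∎
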